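# Exact Out-of-Distribution Guarantees for Learning to Optimize on Composite Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to optimize (L2O) trains an update rule on one family of problems, and the rule may fail on out-of-distribution (OOD) problems. Song, Lin, Wang and Xu bound the OOD error after $K$ iterations by the $O(1/K)$ rate of gradient descent plus a deterioration term. That term involves the unknown minimizer and can be arbitrarily large. We determine the deterioration exactly, with no assumption on the network or its training. For composite convex objectives, after any sequence of gradient calls and variable-metric proximal calls, the best guarantee still achievable is the value of a semidefinite program in the observed data. This gives a necessary and sufficient condition for robustness. It also gives a guard under which every network attains the exact minimax rate, which is at most $L\|x_0-x^*\|^2/(K+1)^2$. The guard uses no function values and no extra oracle calls, and it rejects a step only if no robust algorithm could take it. Guarantees are measured against all reference points. The upper bounds hold in every dimension, and the matching lower bounds hold in dimension at least $5K+9$.

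## 1. Introduction

L2O replaces the hand-designed parameters of an iterative method with the outputs of a neural network. For an objective $F=f+r$, with $f$ convex and $L$-smooth and $r$ convex, the math-inspired models of Liu et al. [2] and Song et al. [1] learn the preconditioner, momentum and bias of a proximal gradient step. Training controls these quantities only on in-distribution (InD) problems.

Song et al. [1] study what happens on other problems. They assume that the networks have bounded Jacobians and reproduce (proximal) gradient descent exactly on InD inputs. Their main result is

$$
\min_{k\le K}F(x_k)-F(x^*)\le \frac{L}{2K}\big(\|x_0-x^*\|^2-\|x_K-x^*\|^2\big)+\frac LK\sum_{k=1}^K\Big\langle x_k-x_{k-1}+\frac{G_k}{L},\,x_k-x^*\Big\rangle, \tag{1}
$$

where $G_k\in\nabla f(x_{k-1})+\partial r(x_k)$ is the gradient map. We quote the composite form from their supplement. Their Theorem 2 is the smooth case, printed without the factor $1/K$ in the first term.

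The sum in (1) cannot be evaluated without $x^*$, and the assumptions do not make it small. For example, a model can agree with gradient descent on small gradients and return a zero step at one large gradient. Moreover, the right side of (1) is at least $(F(x_1)-F(x^*))/K$, so it cannot certify acceleration.

Several works enforce convergence by design. Heaton et al. [3] fall back on a classical step, and Banert et al. [4] limit the size of a learned deviation. Neither guarantee is accelerated. Martin and Furieri [5] and Martin et al. [6] parametrize all algorithms that converge, or converge linearly, on their problem classes. These parametrizations do not address the optimal sublinear rate.

Exact rates come from performance estimation [7, 8]. The optimal smooth rate is due to Kim and Fessler [9] and Drori [10]. The optimal composite rate is due to Jang et al. [11]. Grimmer et al. [12] introduced *subgame perfection*, meaning optimality given the responses observed so far. They proved it for a smooth method that uses function values, along the histories which that method generates, and left the composite case open. Grimmer and Wang [13] treat a single nonsmooth function. The recent preprint [14] studies acceleration from arbitrary histories; as far as we know, having seen only excerpts, it concerns a single smooth function.

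The models of [1, 2] require more. They use two oracles, learned metrics and no function values, and they can generate arbitrary histories. This paper solves that case. The contributions are as follows.

1. **Exact deterioration.** For every model and every $\varepsilon>0$, the output $x$ satisfies
$$F(x)-F(u)\le \tfrac{L\varepsilon}{2}\|u-x_0\|^2+L\,V\qquad\text{for all }u,$$
where $V$ is computed from the run and no smaller number is valid. We also find the best $V$ still achievable at every intermediate step, together with a method that achieves it (Theorems 1 and 2). For this criterion, this answers the composite question of [12].
2. **Exact robustness condition.** We characterize the steps that a robust model can take (Theorem 2).
3. **A least restrictive guard.** The guard makes every model robust and leaves every robust model unchanged (Theorem 3). For scalar step sizes its test is a semidefinite program (SDP). For matrix step sizes the same SDP is a sufficient test (Theorem 4).

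The minimax constant at the start of a run is that of [11] and is not new. The new results are the exact value after an arbitrary history and its consequences.

Sec. 2 fixes the setting, and Sec. 3 constructs $V$. Sec. 4 states the OOD analysis, Sec. 5 presents the guard, and Sec. 6 concludes. All proofs are in Sec. 7.

*Notations:* Norms are Euclidean, $s_+=\max\{s,0\}$, and $h^*$ is the convex conjugate of $h$. The unit vectors of $\mathbb R^2$ are $\mathbf e_1,\mathbf e_2$. A *form* in several vector variables is a linear combination of their inner products. It is identified with its symmetric coefficient matrix, and $\succeq0$ means that it is nonnegative. We set $\max\emptyset=-\infty$ and $0\cdot(-\infty)=0$.

## 2. Definitions

### 2.1. Optimizee

An *objective* is a sum $F=f+r$ on $\mathbb R^n$, where $f$ is convex with $L$-Lipschitz gradient and $r$ is proper, closed and convex. Replacing $F$ by $F(x_0+\cdot)/L$, we assume from now on that $L=1$ and $x_0=0$.

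The convex $1$-smooth functions are exactly the Moreau envelopes

$$f(y)=\min_z\big\{h_1(z)+\tfrac12\|z-y\|^2\big\}$$

of proper closed convex functions $h_1$ [15, Theorem 18.15]. Here $f^*=h_1^*+\frac12\|\cdot\|^2$, and the minimum is attained at $y-\nabla f(y)$. Also, $g=\nabla f(y)$ if and only if $g\in\partial h_1(y-g)$. We put $h_2=r$ and call the index $b\in\{1,2\}$ a *block*.

### 2.2. Optimizer

A run of $K\ge1$ iterations consists of $2K$ calls. After $t$ calls, the next one addresses block $b=1$ if $t$ is even and block $b=2$ if $t$ is odd.

A *call* is a pair $(y,\mathbf R)$ with $y\in\mathbb R^n$ and $\mathbf R$ symmetric positive definite, where $\mathbf R=\mathbf I$ if $b=1$. Its *response* is the unique $g$ with

$$g\in\partial h_b(z),\qquad z=y-\mathbf Rg .$$

For $b=1$ this is $\nabla f(y)$. For $b=2$, the point $z$ is the proximal point of $r$ at $y$ in the metric $\mathbf R^{-1}$. The pair $(z,g)$ is recorded in a list $H_b$.

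A proper closed convex function $h$ *fits* a list if $g_i\in\partial h(z_i)$ for all its pairs. A *history* $H=(H_1,H_2)$ of length $t$ is the record of $t$ calls on some objective. An objective fits $H$ if each $h_b$ fits $H_b$. A response to a further call is *possible* if some objective that fits $H$ gives it.

A *model* is any deterministic rule that chooses each call, and finally an output $x$, from the earlier calls and responses. This includes the update rules of [1, 2], with any learned preconditioner, bias, momentum and recurrent state.

### 2.3. InD and OOD Problems

The InD problems are an arbitrary set of objectives, and all other objectives are OOD. As in [1], the constant $L$ is valid for both. A model is **$\varepsilon$-robust** if, on every objective,

$$F(x)\le F(u)+\tfrac\varepsilon2\|u\|^2\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

Taking $u=x^*$ gives the usual rate $\frac{L\varepsilon}2\|x_0-x^*\|^2$. The bound (1) is also of this type, since it remains valid with any reference point $u$ in place of $x^*$. All our necessity statements refer to arbitrary reference points. We fix $K$ and $\varepsilon>0$ throughout.

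## 3. Virtual Pairs and Weight Trajectories

Song et al. [1] compare an OOD run with an InD run. We instead compare the run with one unobserved point and slope in each block.

### 3.1. Virtual Pairs

A *chain* in $H_b$ is a nonempty sequence $i_1,\dots,i_m$ of distinct indices. It defines the affine function

$$A(p,w)=\langle w,z_{i_1}\rangle+\sum_{j<m}\langle g_{i_j},z_{i_{j+1}}-z_{i_j}\rangle+\langle g_{i_m},p-z_{i_m}\rangle .$$

Let $\mathcal A_b$ be the convex hull of these functions, and put

$$\Phi_b(p,w)=\max_{A\in\mathcal A_b}A(p,w).$$

This is the Fitzpatrick function of infinite order of $H_b$ [17]. The *anchor* $z(A)$ of $A\in\mathcal A_b$ is its coefficient of $w$. It is a convex combination of recorded points.

For $\xi=(w,p_1,p_2)\in(\mathbb R^n)^3$, set $w_1=w$ and $w_2=-w$. We call $(p_b,w_b)$ the *virtual pair* of block $b$. For weights $\theta\in[0,1]^2$, define

$$
\begin{aligned}
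Q_\theta(\xi)&=\tfrac12\|w+p_1-p_2\|^2+\tfrac\varepsilon2\|p_2\|^2-\sum_b\theta_b\langle w_b,p_b\rangle,\\
J_\theta(\xi)&=Q_\theta(\xi)+\sum_b\theta_b\Phi_b(p_b,w_b).
\end{aligned}
$$

### 3.2. Weight Trajectories

A call to block $b$ allows the weight $\theta_b$ to increase. The permitted increase $\alpha$ is governed by the form

$$M^b_{\theta,\alpha,\Lambda}(\xi,g)=Q_\theta(\xi)+\langle g-w_b,\ \alpha p_b+\Lambda g\rangle .$$

Start from
$$\Theta_{2K}=\{\theta\in[0,1]\times\{1\}:Q_\theta\succeq0\}.$$
For $t<2K$, let $b$ be the block addressed after $t$ calls. Let $\Theta_t$ consist of the $\theta\ge0$ for which there are $\alpha,\Lambda\ge0$ with

$$\theta+\alpha\mathbf e_b\in\Theta_{t+1},\qquad M^b_{\theta,\alpha,\Lambda}\succeq0,\qquad \Lambda\le\theta_1+\alpha\ \text{ if }b=1. \tag{3}$$

These planar sets depend only on $\varepsilon$ and the number of remaining calls.

Setting $g=w_b$ shows that $Q_\theta\succeq0$ on $\Theta_t$. Setting $p_1=p_2=0$ and $g=w_b/2$ shows that $\Lambda\le2$. Hence $\Theta_t\subseteq[0,1]^2$ is compact and convex, and it is described by $O(K)$ linear matrix inequalities of size at most four. Taking $\alpha=\Lambda=0$ gives $(1,1)\in\Theta_{t+1}\subseteq\Theta_t$.

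The **deterioration** of a history of length $t$ is

$$V_t(H)=-\max_{\theta\in\Theta_t}\ \inf_\xi J_\theta(\xi)\ \in(-\infty,+\infty]. \tag{4}$$

The maximum is attained because the infimum is upper semicontinuous in $\theta$. For a history of length $2K$ and a point $x$, define $V(H,x)$ by the same formula, with $\mathcal A_2$ replaced by

$$\mathcal A_2^x=\{A\in\mathcal A_2:z(A)=x\}.$$

Clearly $V(H,x)\ge V_{2K}(H)$.

## 4. Exact OOD Generalization Analysis

We begin with the empty history. Following [9, 11], set

$$\tau_0=0,\qquad a_k=1+\sqrt{1+2\tau_{k-1}},\qquad \tau_k=\tau_{k-1}+a_k .$$

Let $S_K>1$ solve $S_K-\sqrt{S_K}=\tau_K$, and put $\varepsilon_K=1/(S_K-1)$. Then $\frac{L\varepsilon_K}{2}\|x_0-x^*\|^2$ is the minimax rate of [11].

**Lemma 1.** *We have $0\in\Theta_0$ if and only if $\varepsilon\ge\varepsilon_K$. Thus $V_0=0$ if $\varepsilon\ge\varepsilon_K$, and $V_0=+\infty$ otherwise. Moreover, $\varepsilon_K\le2/(K+1)^2$.*

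*Proof.* Given in Sec. 7.2.

**Lemma 2.** *If $V_t(H)<\infty$, there are $\theta\in\Theta_t$, a point $\bar\xi=(\bar w,\bar p_1,\bar p_2)$, and $A_b\in\mathcal A_b$ for each $b$ with $\theta_b>0$, such that*

$$Q_\theta(\xi)+\sum_b\theta_bA_b(p_b,w_b)=Q_\theta(\xi-\bar\xi)-V_t(H)\qquad\text{for all }\xi. \tag{5}$$

*If $t<2K$, the numbers in (3) can be chosen so that $\Lambda>0$ when $\alpha>0$, and $\Lambda\ge\alpha$ when $b=1$.*

*Proof.* Given in Sec. 7.3.

For $t<2K$, these data determine a **certified call**. If $\alpha=0$, any call will do. If $\alpha>0$, set $(\lambda,\kappa)=(1,\Lambda-\alpha)$ for $b=1$ and $(\lambda,\kappa)=(\Lambda/\alpha,0)$ for $b=2$, and take

$$\mathbf R=\lambda\mathbf I,\qquad y=\frac{\kappa\,z(A_b)+\alpha\bar p_b}{\kappa+\alpha}+\lambda\bar w_b. \tag{6}$$

In both cases $0\le\kappa\le\theta_b$ and $\Lambda=\lambda(\kappa+\alpha)$. Terms with zero weight are omitted. For $t=2K$, the **certified output** is $x=z(A_2)$.

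### Per-Iteration Deterioration

For a call made after a history $H$ of length $t$, let

$$W_t(H;y,\mathbf R)=\sup V_{t+1}(H'),$$

where $H'$ ranges over the extensions of $H$ by a possible response.

**Theorem 1.** *Let $H$ be any history of length $t<2K$.*

1. *If $V_t(H)<\infty$, the certified call satisfies $W_t\le V_t(H)$.*
2. *If $n\ge5K+9$, every call satisfies $W_t\ge V_t(H)$, whatever its metric.*

*Proof.* Given in Sec. 7.4.

Thus, in high dimension and for finite $V_t$, the number $W_t-V_t\ge0$ is the exact worst-case cost of a learned call. The cost is zero for the certified call.

### Multi-Iteration Convergence Rate

**Theorem 2 (main result).**

1. *Let $H$ be any history of length $2K$ and $x$ any point. Every objective that fits $H$ satisfies*
$$F(x)\le F(u)+\tfrac\varepsilon2\|u\|^2+V(H,x)\qquad\text{for all }u. \tag{7}$$
*If $n\ge5K+9$, no smaller number can replace $V(H,x)$.*
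2. *Let $H$ be any history of length $t\le2K$. If $V_t(H)<\infty$, continuing with certified calls and the certified output gives (7) with $V_t(H)$ as its last term. If $n\ge5K+9$, no continuation guarantees a number smaller than $V_t(H)$ on all objectives that fit $H$.*
3. *Let $n\ge5K+9$. A rule for choosing calls admits an output rule that makes it $\varepsilon$-robust if and only if every call it makes, on every objective, satisfies $W_t\le0$.*

*The lower bounds already hold for objectives that are real-valued and have a minimizer.*

*Proof.* Given in Sec. 7.5.

Part 1 applies to the models of [1] without modification and without the assumptions made there. To compare it with (1), let $B(u)$ be the right side of (1) with $u$ in place of $x^*$. We use the average $\bar x=\frac1K\sum_kx_k$, since selecting the best iterate generally requires function values.

**Corollary 1.** *Suppose that iteration $k$ evaluates $\nabla f$ at $x_{k-1}$ and produces the proximal point $x_k$, as in [1]. In every dimension,*

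$$V(H,\bar x)\le\sup_u\big\{B(u)-\tfrac\varepsilon2\|u\|^2\big\}.$$

*With the quadratic term centered at a suitable point, (7) implies $F(\bar x)-F(x^*)\le B(x^*)$.*

*Proof.* Given in Sec. 7.6.

## 5. Guarded Gradient-Only L2O Model

Let $\mathsf M$ be any model. The *guarded model* $\mathsf G(\mathsf M)$ runs as follows.

- At each step, $\mathsf M$ proposes a call from the current record. The call is made if $W_t\le0$. Otherwise the certified call is made.
- At the end, $\mathsf M$ proposes an output $x$. It is returned if $V(H,x)\le0$. Otherwise the certified output is returned.

Each test takes place before the oracle is consulted, so a rejected proposal costs no call.

**Theorem 3.** *Let $\varepsilon\ge\varepsilon_K$.*

1. *In every dimension, $\mathsf G(\mathsf M)$ is $\varepsilon$-robust. For $\varepsilon=\varepsilon_K$, in the original units,*
$$F(x)-F(x^*)\le\frac{L\varepsilon_K}{2}\|x_0-x^*\|^2\le\frac{L\|x_0-x^*\|^2}{(K+1)^2}$$
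*on every InD or OOD objective with a minimizer $x^*$.*
2. *Let $n\ge5K+9$ and fix an objective. If some $\varepsilon$-robust model makes the same first $t$ calls as $\mathsf M$ on it, the guard accepts these calls. The same holds for a complete run with its output. In particular, the guard never intervenes on an $\varepsilon$-robust model, so the guarded models are exactly the $\varepsilon$-robust models.*
3. *If $0\le m<K$ and $\varepsilon\ge\varepsilon_{K-m}$, the first $m$ iterations are always accepted.*

*Proof.* Given in Sec. 7.7.

The rate in part 1 has no term in the network's input features. Part 2 concerns InD performance: on each instance, no other safeguard with guarantee (2) follows the trained model for longer.

It remains to compute the test. Fix a call $(y,\mathbf R)$ to block $b$, and treat its response $g$ as a variable. For each block, form the complete directed graph, without loops, on its recorded pairs and its virtual pair. In block $b$, add the new pair $(y-\mathbf Rg,g)$ as a further node. The edge from $(z',g')$ to $(z'',g'')$ has length $\langle g',z'-z''\rangle$.

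A *circulation* $\pi$ assigns nonnegative flows to the edges, with inflow equal to outflow at each node. Let $\theta(\pi)$ list the flows through the two virtual nodes. Define

$$\Sigma_\pi(\xi,g)=\sum_{\text{edges}}(\text{flow})(\text{length})-Q_0(\xi),\qquad \overline W_t=\inf_{\pi:\ \theta(\pi)\in\Theta_{t+1}}\ \sup_{\xi,g}\Sigma_\pi(\xi,g). \tag{8}$$

The function $\Sigma_\pi$ is quadratic, with coefficients affine in $\pi$. An upper bound on its supremum is therefore a linear matrix inequality, and (8) is an SDP with $O(K^2)$ scalar variables.

**Theorem 4.**

1. *We always have $W_t\le\overline W_t$. Equality holds if $n\ge5K+9$, $\mathbf R$ is a multiple of $\mathbf I$, and more than one response is possible.*
2. *Exactly one response is possible if and only if $H_b\ne\emptyset$ and the strongly convex function $g\mapsto\Phi_b(y-\mathbf Rg,g)-\langle g,y-\mathbf Rg\rangle$ has minimum zero. The response is then its minimizer, and $W_t=V_{t+1}(H')$.*
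3. *Without the new node, and with $\Theta_t$ in place of $\Theta_{t+1}$, the program (8) has value $V_t(H)$. For $t=2K$, adding the constraint $\sum_j\pi_jz_j=x$ gives $V(H,x)$, where $\pi_j$ is the flow from the virtual node of block 2 to its $j$-th pair.*

*Proof.* Given in Sec. 7.8.

The guard can thus be implemented by convex programming, using part 2 when it applies and $\overline W_t$ otherwise. With this test, parts 1 and 3 of Theorem 3 hold for all metrics, and part 2 holds for scalar step sizes.

## 6. Conclusion

We have replaced the OOD estimate of [1] with an exact and computable quantity that is valid for arbitrary networks. It characterizes the robust models and yields a least restrictive guard with the optimal accelerated rate.

The exactness statements concern guarantee (2), dimension $n\ge5K+9$, and deterministic models that learn about $f$ and $r$ only through calls. The upper bounds do not depend on how proposals are produced. We count oracle calls rather than the arithmetic cost of the SDP, and we report no experiments. We have not determined whether (8) is exact for general diagonal metrics.

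---

# Supplementary Material

## 7. Proofs

### 7.1. Preliminary

We use two classical results.

- **Minimax theorem [18].** Let $\Omega$ be compact and convex, and let $Y$ be convex. If $\psi$ is continuous, affine on $\Omega$ and convex on $Y$, then $\max_\Omega\inf_Y\psi=\inf_Y\max_\Omega\psi$.
- **Frank–Wolfe theorem [19].** A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there.

The next lemma is Rockafellar's construction for cyclically monotone sets [16, §24]. The passage to Gram matrices in Lemma 4 comes from performance estimation [7, 8]. Answering calls along unused orthogonal directions is the resisting-oracle idea of [20].

**Lemma 3.**

(a) *If $h$ fits $H_b$ and $A\in\mathcal A_b$, then*

$$A(p,w)\le h(p)+\max_i\{\langle w,z_i\rangle-h(z_i)\},\qquad A(p,w)\le h(p)+\langle w,z(A)\rangle-h(z(A)).$$

(b) *Let $H_b\neq\emptyset$ and fix $p$. Let $D_i$ be the minimum of $-A(p,0)$ over the chains that start at $i$, and put*

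$$h_b^\circ(z)=\max_i\{D_i+\langle g_i,z-z_i\rangle\}.$$

*Then $h_b^\circ$ fits $H_b$, $h_b^\circ(z_i)=D_i$, $h_b^\circ(p)\le0$, and $\Phi_b(p,w)=\max_i\{\langle w,z_i\rangle-D_i\}$.*

*Proof.* Adding the subgradient inequalities along a chain gives $A(p,w)\le h(p)+\langle w,z_{i_1}\rangle-h(z_{i_1})$. Averaging and convexity of $h$ give (a).

For (b), give the edge $i\to j$ length $\langle g_i,z_i-z_j\rangle$, and give the edge $i\to p$ length $\langle g_i,z_i-p\rangle$. Every cycle has nonnegative length, by the subgradient inequalities. Hence $D_i$ is the length of a shortest walk from $i$ to $p$. It follows that

$$D_i\le\langle g_i,z_i-z_j\rangle+D_j,\qquad D_i\le\langle g_i,z_i-p\rangle .$$

These inequalities give the first three claims. The last claim follows from the definition of $D_i$. ∎

The proof also shows that a list is fitted by some function if and only if all its cycles have nonnegative length. For an empty list we set $h_b^\circ=-\infty$. Note that a closed convex function $h\ge h_b^\circ$ with $h(z_i)\le D_i$ for all $i$ also fits a nonempty $H_b$.

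**Lemma 4.**

(a) *If $v<V_t(H)$, there are $\xi$ and real numbers $\phi_b\ge\Phi_b(p_b,w_b)$ such that*

$$Q_\theta(\xi)+\theta\cdot\phi<-v\qquad\text{for all }\theta\in\Theta_t .$$

*The same holds for $V(H,x)$, with $\mathcal A_2^x$ in place of $\mathcal A_2$.*

(b) *Let $\Omega$ be compact and convex. Let the number $\psi(\omega)$ and the form $P_\omega$ in $m$ variables depend affinely on $\omega\in\Omega$. Suppose that $\psi(\omega)<0$ whenever $P_\omega\succeq0$. Then, for every $m$-dimensional subspace $E$, there is $\hat\zeta\in E^m$ with $\psi(\omega)+P_\omega(\hat\zeta)<0$ for all $\omega\in\Omega$.*

*Proof.* (a) The pairs $(\xi,\phi)$ with $\phi_b\ge\Phi_b(p_b,w_b)$ form a convex set. The function $Q_\theta(\xi)+\theta\cdot\phi$ is affine in $\theta$, and it is convex in $(\xi,\phi)$ for $\theta\in\Theta_t$. Its max-inf value is $-V_t(H)<-v$. Apply the minimax theorem. The proof for $V(H,x)$ is identical.

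(b) The function $\omega\mapsto\inf_{Z\succeq0}\{\psi(\omega)+\operatorname{tr}(P_\omega Z)\}$ equals $\psi(\omega)$ if $P_\omega\succeq0$, and $-\infty$ otherwise. It is upper semicontinuous, so its maximum is negative. By the minimax theorem, a single $Z\succeq0$ makes $\psi(\omega)+\operatorname{tr}(P_\omega Z)$ negative on $\Omega$. Choose $\hat\zeta\in E^m$ with Gram matrix $Z$. ∎

We also record three identities. Put $\sigma=1+\varepsilon$ and $S=1+1/\varepsilon$, so that $1/\sigma+1/S=1$. Completing squares gives

$$\min_gM^b_{\theta,\alpha,\Lambda}=Q_\theta-\frac{\|\alpha p_b+\Lambda w_b\|^2}{4\Lambda}\qquad(\Lambda>0), \tag{9}$$

$$\min_{p_1}Q_\theta=\tfrac12\theta_1(2-\theta_1)\|w\|^2+(\theta_2-\theta_1)\langle w,p_2\rangle+\tfrac\varepsilon2\|p_2\|^2, \tag{10}$$

$$\tfrac12\|p_1-p_2\|^2+\tfrac\varepsilon2\|p_2\|^2=\tfrac\sigma2\|p_2-p_1/\sigma\|^2+\tfrac1{2S}\|p_1\|^2. \tag{11}$$

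By (10), $Q_\theta\succeq0$ if and only if $(\theta_2-\theta_1)^2\le\varepsilon\theta_1(2-\theta_1)$. In particular,

$$\Theta_{2K}=[1-S^{-1/2},\,1]\times\{1\}.$$

### 7.2. Proof of Lemma 1

The recursion gives $a_k^2=2\tau_k$. Hence $a_1=2$ and $a_{k+1}\ge a_k+1$, so

$$S_K-1\ge\tau_K\ge(K+1)^2/2 .$$

For the empty history, $J_\theta=-\infty$ unless $\theta=0$, and $\inf Q_0=0$. It remains to decide when $0\in\Theta_0$.

*Necessity.* Suppose that a sequence of moves (3) leads from $0$ to $\Theta_{2K}$. For a move in block 1, set $w=0$ and $p_2=p_1/\sigma$. By (11), the form

$$\tfrac1{2S}\|p_1\|^2+\alpha\langle g,p_1\rangle+\Lambda\|g\|^2$$

is nonnegative. So $\alpha^2\le2\Lambda/S\le2(\theta_1+\alpha)/S$, that is,

$$S\alpha\le1+\sqrt{1+2S\theta_1}.$$

By induction, $S\theta_1\le\tau_k$ after $k$ such moves. The terminal condition gives $S-\sqrt S\le\tau_K$, which means $\varepsilon\ge\varepsilon_K$.

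*Sufficiency.* The sets $\Theta_t$ grow with $\varepsilon$, so we may take $S=S_K$. Put

$$\mu_k=1-\frac{\tau_{k-1}+\tau_k}{2S},\qquad \nu_k=1-\sigma\mu_k\quad(1\le k\le K),\qquad\nu_{K+1}=1 .$$

The numbers $\mu_k$ are positive and decreasing, and $\mu_1=1/\sigma$. Hence $0=\nu_1<\dots<\nu_{K+1}$. We verify the moves

$$(\tau_{k-1}/S,\ \nu_k)\ \longrightarrow\ (\tau_k/S,\ \nu_k)\ \longrightarrow\ (\tau_k/S,\ \nu_{k+1}),\qquad k=1,\dots,K.$$

They start at $0$ and end in $\Theta_{2K}$.

For the first move, take $\alpha=a_k/S$ and $\Lambda=\tau_k/S=\theta_1+\alpha$. Then $\alpha^2/(4\Lambda)=1/(2S)$. With $d=p_2-p_1/\sigma$, identities (9) and (11) give

$$\min_gM^1_{\theta,\alpha,\Lambda}=\tfrac\sigma2\|d\|^2-\sigma\mu_k\langle d,w\rangle+\big(\tfrac12-\tfrac\Lambda4\big)\|w\|^2 .$$

This form is nonnegative because $\sigma\mu_k^2\le\mu_k\le1-\Lambda/2$.

Setting $g=w$ and $g=0$ in $M^1$ shows that $Q\succeq0$ at both ends of each first move. Together with the terminal point, this gives $Q\succeq0$ at both ends of each second move.

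Let a second move start at $\theta$, and put

$$\alpha=\nu_{k+1}-\nu_k,\qquad\delta=\sqrt{\varepsilon\theta_1(2-\theta_1)},\qquad\lambda=\delta/\varepsilon,\qquad\Lambda=\alpha\lambda .$$

By (9) and (10),

$$\min_{g,p_1}M^2_{\theta,\alpha,\Lambda}=\frac{\delta+(\theta_2-\theta_1)}{4\lambda}\|p_2+\lambda w\|^2+\frac{\delta-(\theta_2+\alpha-\theta_1)}{4\lambda}\|p_2-\lambda w\|^2 .$$

Both coefficients are nonnegative, because $Q\succeq0$ at both ends of the move. ∎

### 7.3. Proof of Lemma 2

Take $\theta$ attaining the maximum in (4). The function $J_\theta$ is a convex quadratic plus a polyhedral function, and it is bounded below. By the Frank–Wolfe theorem, applied in epigraph form, it has a minimizer $\bar\xi$.

The condition $0\in\partial J_\theta(\bar\xi)$ provides functions $A_b\in\mathcal A_b$, active at $\bar\xi$, for which the left side of (5) is stationary at $\bar\xi$. Its value there is $-V_t(H)$. Expanding this quadratic about $\bar\xi$ gives (5).

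If $\alpha>0$ and $\Lambda=0$, then $M^b$ is a nonconstant affine function of $g$ whenever $p_b\ne0$. This contradicts $M^b\succeq0$.

Finally, let $b=1$ and $0<\Lambda<\alpha$. Minimizing $M^1$ over $g$ and $p_2$ leaves a form in $(w,p_1)$. The off-diagonal entry of its Hessian does not depend on $\Lambda$. Its diagonal entries are

$$X-\frac\Lambda2,\qquad Y-\frac{\alpha^2}{2\Lambda},\qquad\text{where}\quad X=1-\frac{(1-\theta_2)^2}{\sigma}\ \ge\ Y=1-\frac1\sigma .$$

Nonnegativity gives $Y>\alpha/2$, so both entries are positive when $\Lambda$ is replaced by $\alpha$. Their product has derivative $\frac12(X\alpha^2/\Lambda^2-Y)\ge0$ for $\Lambda\in(0,\alpha]$. The form therefore remains nonnegative at $\Lambda=\alpha$, and (3) still holds. ∎

### 7.4. Proof of Theorem 1

Primes denote quantities of the extended history $H'$.

**Part 1.** Adding a pair can only increase $\Phi_b$. If $\alpha=0$, then $\theta\in\Theta_{t+1}$, and (5) proves the claim.

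Let $\alpha>0$, and let $(z,g)$ be the new pair. Evaluated at $(p_b,w_b)$, the set $\mathcal A_b'$ contains

$$A_b,\qquad A_b+\langle g-w_b,\ z(A_b)-z\rangle,\qquad \langle w_b,p_b\rangle+\langle g-w_b,\ p_b-z\rangle .$$

The second function is obtained by putting the new index in front of every chain in $A_b$. The third is the chain consisting of the new index alone. Combining them with weights $\theta_b-\kappa$, $\kappa$ and $\alpha$ gives

$$(\theta_b+\alpha)\Phi_b'\ge\theta_bA_b+\alpha\langle w_b,p_b\rangle+\big\langle g-w_b,\ \kappa z(A_b)+\alpha p_b-(\kappa+\alpha)z\big\rangle .$$

By (6) and $z=y-\lambda g$, the last vector equals $\alpha(p_b-\bar p_b)+\Lambda(g-\bar w_b)$. Also, $Q_{\theta+\alpha\mathbf e_b}=Q_\theta-\alpha\langle w_b,p_b\rangle$. Hence (5) and (3) give

$$J'_{\theta+\alpha\mathbf e_b}(\xi)\ge M^b_{\theta,\alpha,\Lambda}(\xi-\bar\xi,\ g-\bar w_b)-V_t(H)\ge-V_t(H)\qquad\text{for all }\xi.$$

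Since $\theta+\alpha\mathbf e_b\in\Theta_{t+1}$, we obtain $V_{t+1}(H')\le V_t(H)$.

**Part 2.** Fix a call $(y,\mathbf R)$ and a number $v<V_t(H)$. We construct a possible response with $V_{t+1}(H')>v$. Take $(\xi,\phi)$ from Lemma 4(a).

*Step 1: unused directions.* Let $U$ be the span of all recorded vectors, the vectors $w,p_1,p_2,y,\mathbf Rw$, and the vectors $\mathbf Rg_i$ of block $b$. Then

$$\dim U\le2(2K-1)+5+(K-1)=5K+2 .$$

So $U^\perp$ contains a seven-dimensional subspace. Diagonalize the compression of $\mathbf R$ to that subspace, with orthonormal eigenvectors $e_1,\dots,e_7$ and eigenvalues $\lambda_1\le\dots\le\lambda_7$. Put $\lambda=\lambda_4>0$.

For $i=1,2,3$, choose a unit vector in $\operatorname{span}(e_i,e_{8-i})$ with Rayleigh quotient $\lambda$. These three vectors and $e_4$ span a four-dimensional space $E\perp U$ with

$$\langle e,\mathbf Re'\rangle=\lambda\langle e,e'\rangle\qquad(e,e'\in E).$$

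If $b=1$, then $\lambda=1$.

*Step 2: a perturbation in $E$.* Consider the compact convex set

$$\Omega=\{(\theta,\alpha,\Lambda)\ge0:\ \theta+\alpha\mathbf e_b\in\Theta_{t+1},\ \ \Lambda\le\lambda(\theta_b+\alpha)\}.$$

At any point of $\Omega$ where $M^b\succeq0$, condition (3) holds, so $\theta\in\Theta_t$. Lemma 4(b) therefore gives $(\hat\xi,\hat g)\in E^4$ with

$$Q_\theta(\xi)+\theta\cdot\phi+M^b_{\theta,\alpha,\Lambda}(\hat\xi,\hat g)<-v\qquad\text{on all of }\Omega. \tag{12}$$

*Step 3: the response.* Take $h_b^\circ$ from Lemma 3(b) at the point $p_b$, and define

$$\ell(z)=\langle w_b+\hat g,z\rangle-\phi_b,\qquad h=\max\{h_b^\circ,\ell\}.$$

Since $\hat g\perp z_i$ and $\phi_b\ge\Phi_b(p_b,w_b)$, we have $\ell(z_i)\le D_i$. So $h$ fits $H_b$.

Answer the call with $h$, and let $(z,g)$ be the new pair. The response $g$ is a convex combination of the $g_i$ and $w_b+\hat g$. Let $s\in[0,1]$ be the weight of the last vector. By Step 1,

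$$\langle e,z\rangle=\langle e,y-\mathbf Rg\rangle=-s\lambda\langle e,\hat g\rangle\qquad(e\in E).$$

*Step 4: the new value.* The old recorded points are orthogonal to $E$. Since $h\ge\ell$, every point $z'$ recorded in $H_b'$ satisfies

$$\langle w_b+\hat w_b,z'\rangle-h(z')\le\phi_b+\langle\hat w_b-\hat g,z'\rangle\le\phi_b+\lambda\langle\hat g-\hat w_b,\hat g\rangle_+ .$$

Also, $h_b^\circ(p_b+\hat p_b)=h_b^\circ(p_b)\le0$. Lemma 3(a) now gives

$$\Phi_b'(p_b+\hat p_b,\,w_b+\hat w_b)\le\phi_b+\big(\langle w_b,p_b\rangle+\langle\hat g,\hat p_b\rangle-\phi_b\big)_++\lambda\langle\hat g-\hat w_b,\hat g\rangle_+ . \tag{13}$$

The function $\Phi$ of the other block is unchanged by shifts in $E$.

Fix $\theta'\in\Theta_{t+1}$. Set $\alpha=\theta_b'$ if the first positive part in (13) is nonzero, and $\alpha=0$ otherwise. Set $\Lambda=\lambda\theta_b'$ if the second is nonzero, and $\Lambda=0$ otherwise. With $\theta=\theta'-\alpha\mathbf e_b$, we have $(\theta,\alpha,\Lambda)\in\Omega$. By orthogonality,

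$$Q_{\theta'}(\xi+\hat\xi)=Q_\theta(\xi)+Q_\theta(\hat\xi)-\alpha\langle w_b,p_b\rangle-\alpha\langle\hat w_b,\hat p_b\rangle .$$

Add $\theta_b'$ times (13) and the term of the other block. By (12),

$$J'_{\theta'}(\xi+\hat\xi)\le Q_\theta(\xi)+\theta\cdot\phi+M^b_{\theta,\alpha,\Lambda}(\hat\xi,\hat g)<-v .$$

This holds for every $\theta'\in\Theta_{t+1}$, so $V_{t+1}(H')>v$. ∎

### 7.5. Proof of Theorem 2

In part 1, $\Phi_2$ and $J_\theta$ are formed with $\mathcal A_2^x$.

**Part 1, upper bound.** We may assume that $V(H,x)$ and $F(u)$ are finite. Then $\mathcal A_2^x\ne\emptyset$, so $r(x)<\infty$. Let $\theta=(\theta_1,1)$ attain the maximum, and choose

$$w=\nabla f(x),\qquad p_1=u-\nabla f(u),\qquad p_2=u .$$

By Lemma 3(a) and the Fenchel–Young inequality, both $\Phi_1(p_1,w)$ and $\langle w,p_1\rangle$ are at most $h_1(p_1)+h_1^*(w)$. Lemma 3(a) also gives $\Phi_2(u,-w)\le r(u)-\langle w,x\rangle-r(x)$. Therefore

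$$
\begin{aligned}
-V(H,x)&\le\tfrac12\|w\|^2+(1-\theta_1)\langle w,p_1\rangle+\theta_1\Phi_1+\Phi_2+\tfrac12\|p_1-u\|^2+\tfrac\varepsilon2\|u\|^2\\
&\le\big[f^*(w)-\langle w,x\rangle\big]+\big[h_1(p_1)+\tfrac12\|p_1-u\|^2\big]+r(u)-r(x)+\tfrac\varepsilon2\|u\|^2 .
\end{aligned}
$$

The two brackets equal $-f(x)$ and $f(u)$. This proves (7).

**Part 1, lower bound.** Let $v<V(H,x)$, and take $(\xi,\phi)$ from Lemma 4(a). Apply Lemma 4(b) with $\Omega=[0,1]\times\{1\}$ and $P_\theta=Q_\theta$, in a three-dimensional space orthogonal to $\xi$ and to all recorded vectors. Adding the resulting perturbation to $\xi$ does not change $\Phi_1$ or $\Phi_2$. We may thus assume that $Q_\theta(\xi)+\theta\cdot\phi<-v$ for both $\theta=(0,1)$ and $\theta=(1,1)$. That is,

$$\max\{\langle w,p_1\rangle,\phi_1\}+\phi_2+\tfrac12\|w\|^2+\tfrac12\|p_1-p_2\|^2+\tfrac\varepsilon2\|p_2\|^2<-v. \tag{14}$$

Choose $e\ne0$ orthogonal to $x$, to $p_2$ and to all recorded vectors. Take it so small that (14) persists with $u=p_2+e$ in place of $p_2$. Let $h_b^\circ$ be given by Lemma 3(b) at $p_b$.

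Put $h_1=\max\{h_1^\circ,\langle w,\cdot\rangle-\phi_1\}$. This function fits $H_1$, and its envelope $f$ satisfies

$$f(x)\ge\langle w,x\rangle-\phi_1-\tfrac12\|w\|^2,\qquad f(u)\le(\langle w,p_1\rangle-\phi_1)_++\tfrac12\|p_1-u\|^2. \tag{15}$$

Let $\tilde r$ be the largest convex function with $\tilde r(u)\le0$ and $\tilde r(z_j)\le D_j$ for all points of $H_2$. It is polyhedral with bounded domain. Since $h_2^\circ(u)=h_2^\circ(p_2)\le0$, we have $\tilde r\ge h_2^\circ$. So $\tilde r$ fits $H_2$.

We have $\langle e,u\rangle>0$, whereas $\langle e,x\rangle=\langle e,z_j\rangle=0$. Hence no convex combination of these points that equals $x$ gives weight to $u$, and

$$\tilde r(x)=\inf\Big\{\sum_j\pi_jD_j:\ \pi\ge0,\ \sum_j\pi_j=1,\ \sum_j\pi_jz_j=x\Big\}.$$

For any feasible $\pi$, average the chains that attain the $D_j$ with weights $\pi_j$. The result is some $A\in\mathcal A_2^x$ with

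$$-\langle w,x\rangle-\sum_j\pi_jD_j=A(p_2,-w)\le\phi_2 .$$

So $\tilde r(x)\ge-\langle w,x\rangle-\phi_2$. Together with (14) and (15), this gives

$$(f+\tilde r)(x)>(f+\tilde r)(u)+\tfrac\varepsilon2\|u\|^2+v .$$

Finally, let $r(z)=\min_{z'}\{\tilde r(z')+\Gamma\|z-z'\|\}$. This convex function is real-valued and increases pointwise to $\tilde r$ as $\Gamma\to\infty$. For large $\Gamma$ we have $h_2^\circ\le r\le\tilde r$, so $r$ fits $H_2$, and the strict inequality persists. Since $f$ is Lipschitz, $f+r$ is coercive for large $\Gamma$ and has a minimizer.

**Part 2.** By Theorem 1, certified calls do not increase the deterioration. Let $H'$ be the final history and $x=z(A_2)$ the certified output. Then $A_2\in\mathcal A_2^x$, so (5) gives

$$V(H',x)\le V_{2K}(H')\le V_t(H).$$

The upper bound follows from (7).

For the lower bound, fix a continuation and a number $v<V_t(H)$. By Theorem 1, each of its calls has a possible response that keeps the deterioration above $v$. Choosing these responses leads to a final history $H'$ and an output $x$ with $V(H',x)\ge V_{2K}(H')>v$.

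Part 1 supplies an objective that fits $H'$ and violates (7) with $v$ as its last term. The response of a given objective to a given call is unique. Hence the continuation, run on this objective, produces exactly $H'$ and $x$.

**Part 3.** If all calls satisfy $W_t\le0$, every final history has $V_{2K}\le0$. The certified output then gives (2).

Conversely, suppose that some call has $W_t>0$. It has a possible response with $V_{t+1}(H')>0$. The rule produces $H'$ on every objective that fits $H'$. By part 2, whatever the later calls and the output rule are, (2) fails on one of these objectives. ∎

### 7.6. Proof of Corollary 1

Expanding squares shows that $B$ is affine:

$$B(u)=\frac1K\sum_{k=1}^K\Big(\langle G_k,x_k-u\rangle+\tfrac12\|x_k-x_{k-1}\|^2\Big).$$

By the descent lemma and convexity, the $k$-th summand is at least $F(x_k)-F(u)$ for every objective that fits $H$. Thus $F(\bar x)\le F(u)+B(u)$ for all such objectives.

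Embedding the history in a larger space does not change $V(H,\bar x)$. Indeed, the functions $\Phi_b$ ignore the new coordinates, and $Q_\theta\succeq0$. The first claim therefore follows from the sharpness in part 1 of Theorem 2.

Calls are arbitrary, so Theorem 2 holds with any point $o$ as the origin. Choose $o=x^*-\nabla B/\varepsilon$. Then $B(u)-\frac\varepsilon2\|u-o\|^2$ is maximal at $x^*$. The deterioration for this origin is therefore at most $B(x^*)-\frac\varepsilon2\|x^*-o\|^2$, and (7) gives the second claim. ∎

### 7.7. Proof of Theorem 3

1. By Lemma 1, $V_0=0$. Suppose that $V_t\le0$. An accepted call gives $V_{t+1}\le W_t\le0$, and a certified call gives $V_{t+1}\le V_t\le0$. Hence $V_{2K}\le0$. Either output then has $V(H,x)\le0$, and (7) gives (2). The argument applies to any test that bounds $W_t$ from above.

2. The calls of a robust model satisfy $W_t\le0$, by part 3 of Theorem 2. By induction, the guard accepts the common calls. If a robust model outputs $x$ after $H$, it does so on every objective that fits $H$. Part 1 of Theorem 2 then gives $V(H,x)\le0$, so the output is accepted.

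3. The set $\Theta_{2m}$ for horizon $K$ is the set $\Theta_0$ for horizon $K-m$. By Lemma 1 and nesting, $0\in\Theta_{t+1}$ for all $t<2m$. Taking $\theta=0$ in (4) gives $W_t\le0$. Taking $\pi=0$ in (8) gives $\overline W_t\le0$. ∎

### 7.8. Proof of Theorem 4

**Part 1.** Every circulation is a nonnegative combination of simple cycles. The simple cycles through the virtual node of block $j$ correspond to its chains $A$, and they have length $\langle w_j,p_j\rangle-A(p_j,w_j)$. If $g$ is possible, all other cycles have nonnegative length. Hence

$$\Sigma_\pi(\xi,g)\ge-J'_{\theta(\pi)}(\xi)\qquad\text{for every possible }g. \tag{16}$$

Taking suprema gives $W_t\le\overline W_t$.

For equality, assume the stated hypotheses and $W_t<\infty$. Let $\mathcal Y$ be the range of the map that sends $\zeta=(\xi,g)$ to the vector consisting of all edge lengths and $Q_0(\xi)$.

We claim that $\mathcal Y$ is convex. Let $U$ be the span of $y$ and the recorded vectors, and let $\zeta_U$ be the componentwise projection of $\zeta$ onto $U$. Since $\mathbf R$ is scalar, the map is affine in $(\zeta_U,\operatorname{Gram}\zeta)$. Since $\dim U^\perp\ge4$, these pairs fill the convex set

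$$\{(\zeta_0,Z):\zeta_0\in U^4,\ Z\succeq\operatorname{Gram}\zeta_0\}.$$

This proves the claim.

Let $\mathcal C$ be the set of simple cycles that contain the new node and avoid the virtual node. Let $\mathcal Y_+$ be the convex subset of $\mathcal Y$ on which all of them have nonnegative length. By Sec. 7.1, $\mathcal Y_+$ corresponds exactly to the possible responses.

Let $\Pi$ be the set of nonnegative combinations $\pi$ of simple cycles through virtual nodes with $\theta(\pi)\in\Theta_{t+1}$. It is compact and convex. On $\mathcal Y_+$,

$$\inf_{\pi\in\Pi}\Sigma_\pi=-\max_{\theta\in\Theta_{t+1}}J'_\theta(\xi)\le V_{t+1}(H')\le W_t .$$

In particular, $\Pi\ne\emptyset$. The function $\Sigma_\pi$ is affine in $\pi$ and linear on $\mathcal Y$. The minimax theorem therefore gives a single $\pi\in\Pi$ with $\Sigma_\pi\le W_t$ on $\mathcal Y_+$.

The length of each cycle in $\mathcal C$ is strictly concave in $g$. At the midpoint of two distinct possible responses, all these lengths are positive. This is Slater's condition for the constraints that define $\mathcal Y_+$ within $\mathcal Y$. By Lagrange duality, there are $\eta_\gamma\ge0$ with

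$$\Sigma_\pi+\sum_{\gamma\in\mathcal C}\eta_\gamma\operatorname{length}(\gamma)\le W_t\qquad\text{on all of }\mathcal Y.$$

Adding these cycles to $\pi$ gives a circulation with the same $\theta(\pi)$. Hence $\overline W_t\le W_t$.

**Part 2.** If $H_b=\emptyset$, every response is possible. Otherwise, the stated function is minus the length of a shortest cycle in $\mathcal C$. It is the sum of a polyhedral convex function and $\langle g,\mathbf Rg\rangle$, so it is strongly convex. The possible responses form its sublevel set at zero, which is nonempty. This set is a single point if and only if the minimum is zero.

**Part 3.** The cycle decomposition used for (16) shows that the program has value at least $V_t(H)$. If $V_t(H)<\infty$, send flow along the chains that make up $\theta_bA_b$ in Lemma 2. By (5), this circulation satisfies

$$\Sigma_\pi=V_t(H)-Q_\theta(\xi-\bar\xi)\le V_t(H).$$

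For $V(H,x)$, the added constraint says exactly that the average of the chains of block 2 has anchor $x$. The set $\mathcal A_2^x$ is a polytope, so the proof of (5) applies to it unchanged. The same two inequalities then give the value $V(H,x)$. ∎
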